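# Linear-Size Supports for Wasserstein Ball Center: A Sharp Threshold at Factor Two in High Dimension for 1 ≤ p ≤ 2

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein ball center (WBC) of $N$ probability measures minimizes the largest transport cost $W_p^p$ to them. Wang, Li, Yang and Ding (2025) compute it by linear programming on $m$ support points chosen in advance. We ask how large $m$ must be when each input has at most $k$ atoms, for the ground cost $\|x-y\|_p^p$ with $1\le p\le2$ in unrestricted dimension.

For every fixed $\varepsilon\in(0,1)$, $O(k)$ atoms suffice to approximate the optimal cost within $2+\varepsilon$. For the factor $2-\varepsilon$, some instances require $\Omega(k\log k/(\log\log k)^3)$ atoms, wherever they are placed. This is tight up to $(\log\log k)^3$. It also separates WBC from the Wasserstein barycenter, for which $O(k)$ atoms give the factor $1+\varepsilon$. Our hard instances have exponentially many inputs, and we show that this is unavoidable. The same construction gives a lower bound superlinear in $k$ for Euclidean $k$-means coresets with any fixed error below $1/3$.

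## 1. Introduction

A representative of several distributions is most useful when it is about as small as the distributions it represents. Let $\mu_1,\dots,\mu_N$ be probability measures on $\mathbb R^d$, each with at most $k$ atoms. Their **Wasserstein barycenter** (WB) minimizes a weighted average of the costs $W_p^p(\nu,\mu_t)$. To protect inputs that an average would neglect, Wang et al. (2025) introduced the **Wasserstein ball center** (WBC), which minimizes

$$\gamma(\nu):=\max_{t\in[N]}W_p^p(\nu,\mu_t).\tag{1}$$

Their algorithm fixes a set $\Omega$ of $m$ points and optimizes the weights of $\nu$ on $\Omega$. Its linear program has $O(Nmk)$ variables, and one interior point iteration takes $O(Nm^2k+Nm^3+N^2m^2+N^3)$ flops. Their free-support variant also moves the $m$ points.

Both versions depend heavily on $m$, so one would like to take $m=O(k)$ and choose $\Omega$ well. We determine how accurate such a choice can be. Let $\gamma^*$ be the minimum of (1) over all measures, and call $\nu$ **$\alpha$-approximate** if $\gamma(\nu)\le\alpha\gamma^*$. This ratio refers to the objective of the linear program. The corresponding ratio of radii is $\alpha^{1/p}$.

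### 1.1. Our Main Contributions

Fix $1\le p\le 2$ and a factor $\alpha$, and leave $N$ and $d$ unrestricted. The worst-case number of atoms needed is as follows.

| Problem | Factor | Number of atoms | Result |
|---|---|---|---|
| WBC | $\alpha>2$ | $O(k)$ | Proposition 4.1 |
| WBC | $1<\alpha<2$ | $\Omega\big(k\log k/(\log\log k)^3\big)$ | Theorem 3.1 |
| WBC | $\alpha>1$ | $O(\min\{k\log k,\ k+\log N\})$ | Theorem 4.2(a) |
| WB | $\alpha>1$ | $O(k)$ | Theorem 4.2(b) |

The lower bound is our main result. It applies to every method of choosing $\Omega$, regardless of running time. For $p=2$, it puts the limit of linear-size supports at $\sqrt2$ times the optimal radius. For $p=1$, any single input is already $2$-approximate, so $O(k)$ atoms cannot guarantee a better constant than returning an input.

The third row shows that a superlinear bound needs $\log N=\omega(k)$. Our instances have $\log N=O(k\log k)$.

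The construction also shows that Euclidean $k$-means coresets with fixed error below $1/3$ need $\Omega(k\log k/(\log\log k)^3)$ points in the worst case, even if those points may lie anywhere (Corollary 3.5). To our knowledge, earlier lower bounds for fixed error were linear in $k$.

### 1.2. Related works

**Sparse barycenters.** Anderes, Borgwardt and Miller (2016) showed that some exact WB has at most $N(k-1)+1$ atoms. Borgwardt (2022) proved that restricting a WB to the union of the input supports loses a factor of two, which is tight. Wang and Xie (2025) approach the factor one with larger candidate sets. Borgwardt's factor comes from restricting the locations of the atoms, whereas we restrict only their number.

**Coreset upper bounds.** A coreset for capacitated clustering preserves transport costs to all $k$-atom measures, so it can be used to sparsify a WBC. For Euclidean $k$-means, Braverman et al. (2022) obtained size $\mathrm{poly}(k/\varepsilon)$, and Huang, Li, Lu and Wu (2023) obtained $\tilde O(k^2\varepsilon^{-6})$. Prabhu et al. (2026) reached $\tilde O(k\varepsilon^{-6})$ by concentration in the dual. Their result already gives $k\,\mathrm{polylog}\,k$ atoms. Our Theorem 4.2 also works in the dual, and its purpose is to identify the logarithmic factors.

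**Coreset lower bounds.** Cohen-Addad et al. (2022) proved a Euclidean lower bound of $\Omega(k\varepsilon^{-2})$. Huang, Li and Wu (2024) raised it to $\Omega(k\varepsilon^{-4})$ for $k$-means when $\varepsilon=\Omega(k^{-1/4})$. See Hu et al. (2026) for further progress on the joint dependence on $k$ and $\varepsilon$.

**Nets and codes.** Our construction is in the spirit of superlinear lower bounds for $\varepsilon$-nets (Komlós, Pach and Woeginger, 1992; Alon, 2012). Here the atoms are arbitrary, and the bound must survive a constant-factor enlargement of the balls. We control these balls with interleaved codes. The use of rank and generalized Hamming weights to study balls in such codes goes back to Gopalan, Guruswami and Raghavendra (2011).

## 2. Preliminaries

**Some notations.** Throughout, $1\le p\le2$ and $k\ge2$. We write $\rho(x,y)=\|x-y\|_p^p$ and $T(\nu,\mu)=W_p^p(\nu,\mu)$ for the optimal transport cost under $\rho$. A **$k$-point cloud** is an average of $k$ Dirac masses, with repetitions allowed.

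Both WB and WBC have finitely supported minimizers. Indeed, given $\nu$, glue optimal couplings into random variables $(X,Y_1,\dots,Y_N)$. Replace $X$ by its conditional mean given the $Y_t$, clipped to the bounding box of the inputs. No cost increases and at most $k^N$ atoms remain, so compactness applies.

We use three standard facts.

- **(F1)** There is a map $\phi$ from $\mathbb R^d$ into a Hilbert space $H$ with $\|\phi(x)-\phi(y)\|^2=\rho(x,y)$ (Schoenberg, 1938).
- **(F2)** If all costs involved lie in $[0,\Gamma]$, then moving a fraction $\delta$ of either marginal changes $T$ by at most $\Gamma\delta$.
- **(F3)** Let $F$ be a function of at most $J$ independent variables, and suppose that changing one variable changes $F$ by at most $\beta$. Then $\Pr[F>\mathbb EF+\lambda]\le\exp(-2\lambda^2/(J\beta^2))$ (McDiarmid, 1989).

## 3. Our Lower Bound for WBC

**Theorem 3.1.** *Let $1\le p\le2$ and $0<\varepsilon<1$. There is $\beta_\varepsilon>0$ such that, for all sufficiently large $k$, there is an instance of $N\le k^{2k}$ $k$-point clouds in $\{0,1\}^d$, $d\le k$, with the following property. Every probability measure $\nu'$ on $\mathbb R^d$ with at most*

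$$\beta_\varepsilon\,\frac{k\log k}{(\log\log k)^3}$$

*atoms satisfies $\gamma(\nu')>(2-\varepsilon)\gamma^*$. For $p=2$, the clouds may instead be taken in $\mathbb R^d$ with $d=O_\varepsilon(\log k)$.*

**The high level idea.** We build a set of sites, organized into lines. Each special line has a hub at cost $w$ from all of its sites. A ball of cost slightly below $2w$ contains only a few lines and a few stray sites.

The good center $\nu$ is uniform on $M$ random hubs. A tiny fraction of the sites lie on $c$ chosen lines, where $c$ is almost $\log k$. A cloud of $O(M/c)$ such sites is close to $\nu$. We show that clouds close to $\nu$ are so plentiful that any small support stays far from one of them.

### 3.1. From a Code to a Point Set

We need a code with many light words in which any two words together are almost twice as heavy. The proof is in Appendix A.

**Lemma 3.2.** *For every $\theta\in(0,1/4]$ there is an integer $\Lambda\ge 2$ such that, for all sufficiently large $w$, some linear code $\mathcal C\subseteq\mathbb F_2^{\Lambda w}$ satisfies:*

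1. *at least $2^w$ codewords have weight exactly $w$;*
2. *the supports of any two distinct nonzero codewords have a union of size greater than $(2-\theta)w$.*

**Parameters.** Put $\theta=\varepsilon/4$, take $\Lambda$ from Lemma 3.2, and put $\eta=\theta/(26\Lambda)$. These are constants, and all estimates below are for sufficiently large $k$. Let $w$ be the largest integer with $2\Lambda w^22^w\le\log_2(\eta^2k)$, and set

$$a=\Lambda w,\qquad c=2^w,\qquad s=2wc,\qquad n=2^s=c^{2c}.$$

Then $n^a\le\eta^2k$, $w=\Theta(\log\log k)$, and $c=\Theta(\log k/(\log\log k)^2)$.

Let $\mathcal C\subseteq\mathbb F_2^a$ be the code of Lemma 3.2, and let $D$ be its dimension, so $2\le D\le a$. Set

$$b=\Big\lfloor\frac{\eta^2ck}{n^{D-1}}\Big\rfloor\ge1,\qquad M=b\,n^{D-1},\qquad \sigma=\Big\lfloor\frac{\eta^2M}{4a}\Big\rfloor .$$

It follows that

$$\frac{\eta^2ck}{2}\le M\le\eta^2ck,\qquad \sigma=\Theta\Big(\frac{k\log k}{(\log\log k)^3}\Big).\tag{2}$$

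**Sites and lines.** Consider the space of $a\times s$ binary matrices whose columns belong to $\mathcal C$. Let $U$ consist of $b$ disjoint copies of this space. Its $Mn$ elements are the **sites**.

For a nonzero $v\in\mathcal C$, a **line** of direction $v$ is a set
$$\{u+v\tau^\top:\tau\in\mathbb F_2^s\}$$
inside one copy. Each direction partitions $U$ into $M$ lines of $n$ sites. In total there are fewer than $2^aM$ lines. Fix $c$ codewords of weight $w$, and call these directions and their lines **special**.

**Embedding.** Map a site $u$ to a vector $q_u\in\{0,1\}^d$, where $d=a(n+b)\le k$. The vector has $a$ blocks of length $n$, and block $i$ is the indicator vector of the value of row $i$ of $u$. It has $a$ further blocks of length $b$, each equal to the indicator vector of the copy containing $u$. Thus:

- within one copy, $\rho(q_u,q_{u'})$ is twice the number of nonzero rows of $u-u'$;
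- between different copies, $\rho(q_u,q_{u'})\ge2a$.

Let $\ell$ be a special line of direction $v$. Its **hub** $x_\ell$ is obtained from $q_u$, $u\in\ell$, by setting the $w$ row blocks indexed by $\operatorname{supp}v$ to zero. This does not depend on the choice of $u$, and

$$\rho(x_\ell,q_u)=w\qquad(u\in\ell).\tag{3}$$

All these vectors have at most $2a$ ones, so all costs between them are at most $4a$. We identify $u$ with $q_u$ when speaking of clouds of sites.

### 3.2. Proof of the Lower Bound

**Roadmap of the proof for Theorem 3.1.** Step 1 describes the sites close to one arbitrary atom. Step 2 constructs a center for which some nearby cloud avoids any small union of such sets. Step 3 takes all nearby clouds as the inputs.

**Step 1: one atom is close to few lines.** Put $L=\lfloor2/\theta\rfloor$. For $y\in\mathbb R^d$, let
$$B(y)=\{u\in U:\rho(y,q_u)\le(2-3\theta)w\}.$$

**Lemma 3.3.** *Every $B(y)$ is covered by at most $L^2$ lines and at most $L^22^a$ further sites.*

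*Proof.* Call two sites *separated* if they lie in different copies or their difference has rank at least two. A difference of rank at least two has two distinct nonzero columns. By Lemma 3.2, separated sites therefore have cost at least $2(2-\theta)w$. We use only the weaker bound

$$\rho(q_u,q_{u'})\ge2(2-2\theta)w.\tag{4}$$

In a Hilbert space, $\sum_{i<i'}\|y_i-y_{i'}\|^2\le j\sum_i\|y_i-y\|^2$ for any points $y_1,\dots,y_j,y$. By (F1), if $B(y)$ contains $j$ pairwise separated sites, then
$$j(j-1)(2-2\theta)\le j^2(2-3\theta).$$
Hence $j\le L$.

Take a maximal pairwise separated family $u_1,\dots,u_j$ in $B(y)$. Every other site of $B(y)$ equals $u_i+v\tau^\top$ for some $i$, some nonzero $v\in\mathcal C$, and some nonzero $\tau$.

Fix $i$, and form the bipartite graph with an edge $(v,\tau)$ for each such site $u_i+v\tau^\top\in B(y)$. If $v\ne v'$ and $\tau\ne\tau'$, then $v\tau^\top+v'\tau'^\top$ has rank two over $\mathbb F_2$. A matching thus gives pairwise separated sites, and has at most $L$ edges. By König's theorem, the graph has a vertex cover of size at most $L$.

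A vertex $v$ of the cover accounts for sites on one line. A vertex $\tau$ accounts for sites in $\{u_i+v\tau^\top:v\in\mathcal C\}$, a set of size at most $2^a$. Both kinds of set contain $u_i$. If the graph has no edges, use $\{u_i\}$. Summing over $i$ proves the lemma. ∎

**Step 2: a center with many nearby clouds.** Call a subset of $U$ an **obstacle** if it is covered by $\sigma$ lines and at most $2^aM$ further sites. An obstacle has at most $\sigma n+2^aM<|U|$ elements.

**Lemma 3.4.** *There is an average $\nu$ of $M$ Dirac masses at hubs with the following property. For every obstacle $O$, some $k$-point cloud $\mu$ on $U\setminus O$ satisfies $T(\nu,\mu)\le(1+\theta/2)w$.*

*Proof.* Since $c$ divides $M$, we can split the lines of each special direction into $M/c$ groups of size $c$. This gives $M$ groups in total. Choose one line from each group, uniformly and independently, and let $\nu$ give mass $1/M$ to each chosen hub.

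For a fixed set $S$ of $\sigma$ lines, with union $O_S$, define

$$\Phi_S=\max_{E\subseteq U,\ |E|\le2^aM}\ \min\big\{T(\nu,\mu):\mu\text{ is a }k\text{-point cloud on }U\setminus(O_S\cup E)\big\}.$$

We first bound $\mathbb E\Phi_S$ and then treat all $S$ at once.

*(i) Rich sites.* Call a site *rich* if all $c$ special lines through it are chosen. Let $R$ be the set of rich sites. Each site is rich with probability $c^{-c}$, so

$$\mathbb E|R\cap O_S|\le\sigma nc^{-c}=\sigma c^c.\tag{5}$$

For a special line $\ell$, put $Z_\ell=|R\cap\ell|$, and condition on $\ell$ being chosen. The mean of $Z_\ell$ is then
$$\Delta:=nc^{-(c-1)}=c^{c+1}.$$

In each other special direction, two distinct sites of $\ell$ lie on distinct lines. These lines are both chosen with probability $0$ or $c^{-2}$, and different directions are independent. The indicators that sum to $Z_\ell$ therefore have nonpositive covariances, so $\operatorname{Var}Z_\ell\le\Delta$. Consequently,

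$$\xi:=\frac1{M\Delta}\sum_{\ell\text{ chosen}}|Z_\ell-\Delta|\qquad\text{satisfies}\qquad\mathbb E\xi\le\Delta^{-1/2}.$$

By Markov's inequality, $\xi\le\eta$ with probability at least $1-\eta$.

*(ii) A cloud of rich sites.* Fix a choice of lines with $\xi\le\eta$. Each rich site lies on exactly $c$ chosen lines, so
$$c|R|=\sum_{\ell\text{ chosen}}Z_\ell\ge M\Delta/2,\qquad\text{that is,}\qquad |R|\ge Mc^c/2.$$
Regard $\nu$ as the uniform vector on the chosen lines. The vector $(Z_\ell/(M\Delta))_\ell$ is at $\ell_1$-distance $\xi$ from $\nu$. Its normalization $\tilde\nu(\ell)=Z_\ell/(c|R|)$ therefore satisfies $\|\tilde\nu-\nu\|_1\le2\eta$.

Draw $u_1,\dots,u_k$ independently and uniformly from $R$, and let $\mu$ be their cloud. Split the mass of each $u_j$ equally among its $c$ hubs. By (3), this transports $\mu$ at cost $w$ to

$$\hat\nu(\ell)=\frac{|\{j:u_j\in\ell\}|}{kc}.$$

The variable $\hat\nu(\ell)$ has mean $\tilde\nu(\ell)$ and variance at most $\tilde\nu(\ell)/(kc)$. Cauchy–Schwarz and (2) give
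$$\mathbb E\|\hat\nu-\tilde\nu\|_1\le\sqrt{M/(kc)}\le\eta.$$
By (F2), the expected value of $T(\nu,\mu)$ is at most $w+6a\eta$.

Given $E$, replace every $u_j\in O_S\cup E$ by a fixed site outside that set. This adds at most $4a|R\cap(O_S\cup E)|/|R|$ to the expected cost. Hence, whenever $\xi\le\eta$,

$$\Phi_S\le w+6a\eta+8a\,\frac{|R\cap O_S|+2^aM}{Mc^c}.$$

In all cases $\Phi_S\le4a$. Averaging over the choice of lines and using (5), we obtain

$$\mathbb E\Phi_S\le w+10a\eta+8a\Big(\frac\sigma M+\frac{2^a}{c^c}\Big)\le w+11a\eta.\tag{6}$$

The last inequality holds because $\sigma/M\to0$ and $2^a/c^c=c^{\Lambda-c}\to0$.

*(iii) All obstacles at once.* Changing the choice in one group moves mass $1/M$ of $\nu$. This changes every $T(\nu,\mu)$ by at most $4a/M$. The ranges of the maximum and minimum in $\Phi_S$ do not depend on the choices, so $\Phi_S$ also changes by at most $4a/M$. By (F3) and (6),

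$$\Pr[\Phi_S>w+13a\eta]\le e^{-\eta^2M/2}.$$

Since $\sigma\ge\eta^2M/(8a)$, the number of sets $S$ is at most

$$\Big(\frac{e2^aM}{\sigma}\Big)^\sigma\le\Big(\frac{8ea2^a}{\eta^2}\Big)^\sigma\le e^{a\sigma}\le e^{\eta^2M/4}.$$

Some choice of lines therefore gives $\Phi_S\le w+13a\eta=(1+\theta/2)w$ for every $S$. ∎

**Step 3: the hard instance.** Fix $\nu$ from Lemma 3.4. Take as inputs all $k$-point clouds $\mu$ on $U$ with $T(\nu,\mu)\le(1+\theta/2)w$. Then
$$\gamma^*\le(1+\theta/2)w,$$
and $N\le k^{2k}$ because $|U|\le k^2$.

Let $\nu'$ have at most $\sigma/L^2$ atoms. By Lemma 3.3, the union of the sets $B(y)$ over its atoms is an obstacle. By Lemma 3.4, some input $\mu$ avoids this obstacle. In other words,

$$\rho(y,q)>(2-3\theta)w\qquad\text{for all }y\in\operatorname{supp}\nu',\ q\in\operatorname{supp}\mu.\tag{7}$$

It follows that
$$\gamma(\nu')>(2-3\theta)w\ge(2-4\theta)(1+\theta/2)w\ge(2-\varepsilon)\gamma^*.$$
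Together with (2), this proves the first assertion.

For $p=2$, apply the Johnson–Lindenstrauss lemma to the $O(k^2)$ sites and hubs. It maps them into dimension $O_\varepsilon(\log k)$, multiplying each squared distance by a factor in $[1-\theta/2,1]$. The costs $T(\nu,\mu_t)$ do not increase. Inequality (4) still holds, since $(1-\theta/2)(2-\theta)\ge2-2\theta$. Thus Lemma 3.3 holds for every $y$ in the new space, and Step 3 applies to the images of the same inputs. This proves Theorem 3.1. ∎

### 3.3. An Application to Coresets

For a finite multiset $P$ in Euclidean space, an **$\varepsilon$-coreset** for $k$-means is a nonnegatively weighted set whose cost is within a factor $1\pm\varepsilon$ of the cost of $P$, for every set of at most $k$ centers. The definition for $k$-median is the same. We allow coreset points to lie anywhere.

**Corollary 3.5.** *Fix $0<\varepsilon<1/3$. For all sufficiently large $k$, some multiset in dimension $O_\varepsilon(\log k)$ requires $\Omega_\varepsilon(k\log k/(\log\log k)^3)$ points in every $\varepsilon$-coreset for $k$-means. The same holds for $k$-median when $0<\varepsilon<3-2\sqrt2$.*

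*Proof.* Use the low-dimensional construction for $p=2$, with $\theta$ small in terms of $\varepsilon$. Let $P$ consist of the $M$ chosen hubs. Sending one center to infinity shows that a coreset has total weight at least $(1-\varepsilon)M$.

Suppose that a coreset has at most $\sigma/L^2$ points. Use the support of the cloud in (7) as the centers. The $k$-means cost of $P$ is at most $(1+\theta/2)wM$, while that of the coreset exceeds $(1-\varepsilon)(2-3\theta)wM$. For small $\theta$ this is a contradiction, since $2(1-\varepsilon)>1+\varepsilon$.

For $k$-median, the corresponding bounds are $M\sqrt{(1+\theta/2)w}$, by Jensen's inequality, and $(1-\varepsilon)M\sqrt{(2-3\theta)w}$. The contradiction follows from $\sqrt2(1-\varepsilon)>1+\varepsilon$. ∎

## 4. Upper Bounds

We first show that the factor two in Theorem 3.1 cannot be increased. The proof applies Maurey's sampling argument to an enclosing ball, in the spirit of Bădoiu and Clarkson (2003).

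**Proposition 4.1.** *For $1\le p\le2$ and $\varepsilon>0$, some uniform mixture of $J=\lceil4/\varepsilon^2\rceil$ inputs, with repetitions allowed, is a $(2+\varepsilon)$-approximate WBC. It has at most $Jk$ atoms.*

*Proof.* Glue optimal couplings from an optimal center into $(X,Y_1,\dots,Y_N)$. The vectors $y_t=\phi(Y_t)$ belong to the Hilbert space of square-integrable $H$-valued random variables. They lie within $\sqrt{\gamma^*}$ of $\phi(X)$, and $T(\mu_{t'},\mu_t)\le\|y_{t'}-y_t\|^2$.

Their smallest enclosing ball has radius $r\le\sqrt{\gamma^*}$, and its center is a convex combination of the $y_t$. Translate that center to zero and draw $t_1,\dots,t_J$ independently from the combination. The average $\bar y$ of the drawn vectors has $\mathbb E\|\bar y\|^2\le r^2/J$. Fix a draw with $\|\bar y\|\le r/\sqrt J$. For every $t$,

$$T\Big(\frac1J\sum_j\mu_{t_j},\mu_t\Big)\le\frac1J\sum_j\|y_{t_j}-y_t\|^2\le2r^2-2\langle\bar y,y_t\rangle\le(2+\varepsilon)\gamma^*.\qquad∎$$

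The next theorem shows that the number of atoms in Theorem 3.1 is nearly optimal, and that WB has no such threshold.

**Theorem 4.2.** *Let $1\le p\le2$ and $0<\varepsilon<1$, and let each input have at most $k$ atoms.*

*(a) Some $(1+\varepsilon)$-approximate WBC has $O_\varepsilon(\min\{k\log k,\ k+\log N\})$ atoms.*

*(b) For any weights, some $(1+\varepsilon)$-approximate WB has $O(k\varepsilon^{-5})$ atoms.*

For the proof, identify points with their images under (F1), so that $\rho$ is squared distance in $H$. Given a finite set $P$, say that $\hat y\in H$ **represents** $y$ if, for some constant $\kappa$,

$$|\rho(x,\hat y)+\kappa-\rho(x,y)|\le10\varepsilon\rho(x,y)\qquad(x\in P).$$

Every point represents itself. The next two lemmas are proved in Appendix B.

**Lemma 4.3.** *For $0<\varepsilon\le1/2$, some set of at most $(2|P|)^{1/\varepsilon^2}$ points contains a representative of every $y\in H$.*

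**Lemma 4.4.** *Let $\nu$ have finite support and let $\mu_0$ have at most $k$ atoms. Put $r=T(\nu,\mu_0)$ and $P=\operatorname{supp}\nu\cup\operatorname{supp}\mu_0$. Let $0<\varepsilon\le1/200$, and let $K\ge C_0k\varepsilon^{-5}$ be an integer, where $C_0$ is an absolute constant.*

*There are a random probability measure $\nu'$ on at most $K+k$ points of $P$ and random variables $G(\hat{\boldsymbol y})\ge0$, indexed by $\hat{\boldsymbol y}\in H^k$, such that*
$$\mathbb EG(\hat{\boldsymbol y})\le\varepsilon r,\qquad\Pr[G(\hat{\boldsymbol y})>2\varepsilon r]\le e^{-\varepsilon^4K/2}.$$
*Moreover, if $\mu$ is supported on $y_1,\dots,y_k$ and each $\hat y_j$ represents $y_j$, then*

$$T(\nu',\mu)\le T(\nu,\mu)+208\varepsilon\big(T(\nu,\mu)+r\big)+2G(\hat{\boldsymbol y}).\tag{8}$$

*Proof of Theorem 4.2.* It suffices to obtain the factor $1+O(\varepsilon)$ for small $\varepsilon$.

For (b), let $\nu$ be an optimal WB and let $\mu_0$ be the input closest to it. Then $r$ is at most the optimal value. Let the input atoms represent themselves, average (8) over the inputs, and take expectations.

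For (a), let $\nu$ be an optimal WBC and take $\mu_0=\mu_1$, so that $r\le\gamma(\nu)$. A union bound over the inputs gives $O(k\varepsilon^{-5}+\varepsilon^{-4}\log N)$ atoms.

To remove $N$, we use iterative size reduction (Braverman et al., 2021). Let $\nu$ be any measure with $m\ge k$ atoms. Apply both lemmas with an accuracy $\delta\le1/200$, and take a union bound over at most $(4m)^{k/\delta^2}$ tuples of representatives. This gives $\nu'$ with at most $C_1k\delta^{-6}\ln m$ atoms and $\gamma(\nu')\le(1+O(\delta))\gamma(\nu)$, for an absolute constant $C_1$. The choice
$$\delta_m=(2C_1k\ln m/m)^{1/6}$$
therefore at least halves the support.

Start from an optimal WBC and repeat while $m>m_0:=Ak\ln k$. For $m\ge4$, the value $\delta_m$ decreases in $m$ and satisfies $\delta_{2m}\le(3/4)^{1/6}\delta_m$. The accuracies used thus sum to
$$O(\delta_{m_0})=O\big((\ln A/A)^{1/6}\big),$$
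uniformly in $k$. Taking $A$ large in terms of $\varepsilon$ makes this sum at most $\min\{\varepsilon,1/200\}$, which completes the proof. ∎

## 5. Conclusion

For $1\le p\le2$, with $N$ and $d$ unrestricted, a support of linear size can guarantee every factor above two for WBC and no factor below two. The obstruction comes from the maximum in (1), since linear size guarantees every factor above one for WB. We leave open the gap of $(\log\log k)^3$, the factor exactly two when $p>1$, and the threshold for $p>2$.

## A. Proof of Lemma 3.2

Choose $\Lambda$ with $\Lambda^\theta\ge1000$. Put $a=\Lambda w$, $Q=\binom aw\ge\Lambda^w$, and $h=\lfloor\log_2Q\rfloor-w-1$. Let $\mathcal C$ be the kernel of a uniformly random $h\times a$ binary matrix.

Each nonzero vector lies in $\mathcal C$ with probability $2^{-h}$. These events are pairwise independent, because two distinct nonzero binary vectors are linearly independent. The number of codewords of weight $w$ has mean $\lambda=Q2^{-h}\in[2^{w+1},2^{w+2})$. By Chebyshev's inequality, property 1 fails with probability at most $4/\lambda$.

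Let $j=\lfloor(2-\theta)w\rfloor\ge w$. At most $\binom aj4^j\le(4e\Lambda)^{(2-\theta)w}$ pairs of distinct nonzero vectors have a joint support of size at most $j$. Each pair lies in $\mathcal C$ with probability $2^{-2h}\le16\cdot4^w\Lambda^{-2w}$. Property 2 therefore fails with probability at most
$$16\big(64e^2\Lambda^{-\theta}\big)^w\le16\cdot2^{-w}.$$
Both failure probabilities tend to zero. ∎

## B. Proofs of Lemmas 4.3 and 4.4

**Proof of Lemma 4.3.** This is a perceptron version of the dimension-free nets used for coresets, for example by Cohen-Addad et al. (2022).

Let $x_0\in P$ be nearest to $y$, put $\delta=\|y-x_0\|$, and start with $\hat y=x_0$. Suppose that some $x\in P$ satisfies
$$|\langle y-\hat y,x-x_0\rangle|>\varepsilon\big(\|x-x_0\|^2+\delta^2\big).$$
Adding $\pm\varepsilon(x-x_0)$ to $\hat y$, with the appropriate sign, decreases $\|y-\hat y\|^2$ by more than $2\varepsilon^2\delta^2$. The process therefore stops within $1/(2\varepsilon^2)$ steps. It has at most $|P|(2|P|)^{1/(2\varepsilon^2)}\le(2|P|)^{1/\varepsilon^2}$ possible outcomes.

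Up to a constant independent of $x$, the difference $\rho(x,\hat y)-\rho(x,y)$ equals $2\langle y-\hat y,x-x_0\rangle$. Since $\delta\le\|x-y\|$ and $\|x-x_0\|\le2\|x-y\|$, at termination this has absolute value at most $10\varepsilon\rho(x,y)$. ∎

For Lemma 4.4 we need the count of vertices of a dual transportation polyhedron (Balinski and Russakoff, 1984). We include a proof of the form used here.

**Lemma B.1.** *Let $e_1,\dots,e_k$ be real functions on a nonempty finite set $Z$, and put $f_\psi(z)=\min_j(e_j(z)-\psi_j)$. There is a set $\Psi\subset\mathbb R^k$ of size at most $\binom{|Z|+k-2}{k-1}$ on which every function $\psi\mapsto\sum_zs_zf_\psi(z)$ with $\sum_zs_z=0$ attains its global maximum.*

*Proof.* Such a function is bounded and is invariant under adding a constant to all $\psi_j$. Normalize $\psi_k=0$. Join $z$ to $j$ whenever $j$ attains the minimum in $f_\psi(z)$, and let $\Psi$ consist of the $\psi$ for which this graph on $Z\cup[k]$ is connected.

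Prescribing a minimizing index for each $z$ gives a polyhedron that contains no line and on which the function is affine. The maximum is therefore attained at a vertex of one of these polyhedra. Each such vertex lies in $\Psi$: otherwise $\psi$ could be shifted slightly in both directions on a component not containing $k$.

For $\psi\in\Psi$, choose a spanning tree and let $d_j\ge1$ be the degree of $j$. Then $\sum_jd_j=|Z|+k-1$. Consider the transportation problem with costs $e_j(z)$, unit supplies, and demands $d_j-1+1/k$.

Remove a tree edge $(z,j)$, and suppose that the component of $z$ contains $k'<k$ indices. Counting its edges shows that its supply exceeds its demand by $1-k'/k>0$. The tree thus carries a feasible flow that is positive on every edge. By complementary slackness, $(f_\psi,\psi)$ is the unique normalized optimal dual solution. Hence $(d_j)$ determines $\psi$, and there are $\binom{|Z|+k-2}{k-1}$ possible degree vectors. ∎

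**Proof of Lemma 4.4.** If $r=0$, take $\nu'=\nu$ and $G=0$. Otherwise let $\pi$ be an optimal coupling of $\nu$ and $\mu_0$, and put $h=r/K$. For a pair $z=(x,o)$, write $\rho(z)=\rho(x,o)$ and $z^\circ=(o,o)$. Let $\pi^\circ$ be the image of $\pi$ under $z\mapsto z^\circ$.

*Sampling.* For each atom $o$ of $\mu_0$, sort the pairs $(x,o)$ of positive cost by increasing cost. Cut this part of $\pi$ into consecutive pieces of total cost $h$, splitting atoms if necessary. Discard the first full piece and the incomplete remainder. The discarded cost is at most $2kh$ in total. Call the remaining pieces $\pi_1,\dots,\pi_J$, where $J\le K$.

Independently draw $z_i$ with law $\rho(z)\pi_i(z)/h$, and set

$$\pi'=\pi^\circ+\sum_i\frac h{\rho(z_i)}\big(\delta_{z_i}-\delta_{z_i^\circ}\big).$$

By the sorting, $h/\rho(z_i)$ is at most the mass of the piece preceding $\pi_i$ at the same atom $o$. Hence $\pi'$ is a probability measure, and $\int\rho\,d\pi'\le r$. Its first marginal $\nu'$ has at most $K+k$ atoms, all in $P$.

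*Clipped costs.* Given $\hat{\boldsymbol y}$, define
$$e_j(z)=\rho(o,\hat y_j)+\operatorname{clip}\big(\rho(x,\hat y_j)-\rho(o,\hat y_j)\big),$$
where clip truncates to $[-\rho(z)/\varepsilon,\rho(z)/\varepsilon]$. The functions $f_\psi$ of Lemma B.1 then satisfy $|f_\psi(z)-f_\psi(z^\circ)|\le\rho(z)/\varepsilon$. Put

$$g_\psi(z)=\frac{h\big(f_\psi(z)-f_\psi(z^\circ)\big)}{\rho(z)},\qquad G=\frac{2kh}\varepsilon+\sup_\psi\Big|\sum_i\big(g_\psi(z_i)-\mathbb Eg_\psi(z_i)\big)\Big|.$$

We have $\mathbb Eg_\psi(z_i)=\int(f_\psi(z)-f_\psi(z^\circ))\,d\pi_i$, and the discarded pieces contribute at most $2kh/\varepsilon$. Therefore

$$\int f_\psi\,d(\pi'-\pi)\le G\qquad\text{for every }\psi.\tag{9}$$

*Bounding $G$.* By symmetrization, the expected supremum in $G$ is at most twice the expectation of $\sup_\psi|\sum_i\pm g_\psi(z_i)|$, with independent uniform signs. Given the sample, this sum involves $f_\psi$ at no more than $K+k$ pairs, with coefficients summing to zero. Lemma B.1 reduces the supremum to at most $(3eK/k)^k$ values of $\psi$, which do not depend on the signs.

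Since $|g_\psi|\le h/\varepsilon$, the maximal inequality for finitely many subgaussian variables gives

$$\mathbb EG\le\frac r\varepsilon\left(\frac{2k}K+2\sqrt{\frac{2k}K\ln\frac{6eK}k}\right)\le\varepsilon r$$

for large $C_0$. Changing one sample changes $G$ by at most $2h/\varepsilon$, so (F3) gives the stated tail bound.

*Returning to the true costs.* Suppose that $\hat y_j$ represents $y_j$ with constant $\kappa_j$. We have
$$|\rho(x,y_j)-\rho(o,y_j)|\le2\sqrt{\rho(z)\rho(x,y_j)}+\rho(z)\le2\varepsilon\rho(x,y_j)+\rho(z)/\varepsilon.$$
Clipping thus changes this difference by at most $2\varepsilon\rho(x,y_j)$. Clipping is also $1$-Lipschitz, and $\rho(o,y_j)\le2\rho(x,y_j)+2\rho(z)$. Consequently,

$$|e_j(z)+\kappa_j-\rho(x,y_j)|\le12\varepsilon\rho(x,y_j)+20\varepsilon\rho(o,y_j)\le52\varepsilon\big(\rho(x,y_j)+\rho(z)\big).\tag{10}$$

Let $\hat T$ denote optimal transport from pairs to $\mu$ under the costs $e_j(z)+\kappa_j$. By duality,
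$$\hat T(\pi,\mu)=\sup_\psi\Big[\int f_\psi\,d\pi+\sum_j\mu(y_j)(\psi_j+\kappa_j)\Big],$$
and likewise for $\pi'$. Now (9) and (10) give

$$(1-52\varepsilon)T(\nu',\mu)-52\varepsilon r\le\hat T(\pi',\mu)\le\hat T(\pi,\mu)+G\le(1+52\varepsilon)T(\nu,\mu)+52\varepsilon r+G.$$

Since $52\varepsilon\le1/2$, rearranging proves (8). ∎
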